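\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=1.2in, right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{aspt}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of propagation of chaos for the feedback particle filter with diffusion map gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathiraja and Stannat gave a mean square bound of order $1/N$, up to a stopping time, for the distance between the feedback particle filter with diffusion map gain and its mean field limit. We give a short, self-contained proof. The mean field solution of the fixed point equation is substituted into the particle equation, and Doeblin's contraction converts the residual into an error bound. The argument holds for every $N$, for a larger class of stopping times and under weaker assumptions on the mean field process. We also show that the particle system is globally well-posed when the fixed point equation is solved exactly.
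\end{abstract}

\noindent{\bf Keywords.} nonlinear filtering, feedback particle filter, diffusion maps, propagation of chaos\\
\noindent{\bf AMS(MOS) subject classifications.} 60H10, 60G35, 65C35, 60J10

\section{Introduction}

Consider a signal $S_t\in\R^d$ and an observation $Z_t\in\R$ satisfying
\[
dS_t=\mathcal M(S_t)\,dt+dV_t,\qquad dZ_t=h(S_t)\,dt+dW_t,
\]
with independent Wiener processes $V$ and $W$. Throughout, $\mathcal M$ and $h$ are globally Lipschitz with constants $L_M$ and $L_h$, and $h$ is bounded. The feedback particle filter \cite{YMM13} approximates the law of $S_t$ given $\mathcal Z_t:=\sigma(Z_s:s\le t)$ by equally weighted particles. These are steered by a gain, which is the gradient of the solution of a weighted Poisson equation. Taghvaei, Mehta and Meyn \cite{TMM20} approximate the gain by means of diffusion maps \cite{CL06} and analyse the error for independent samples. The interacting system was studied by Pathiraja and Stannat \cite{PS21}, whose main result is propagation of chaos up to a stopping time. We know of no other proof of that result. For mean field limits of discrete time ensemble filters, see \cite{JBHM26} and the references there.

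\subsection{Diffusion map based approximation of the gain}

One set of formulas describes both the particle gain and the mean field gain. Fix $\epsilon>0$ and put $g(x,y):=\exp(-|x-y|^2/4\epsilon)$. For a probability measure $\mu$ on $\R^d$, define in turn
\begin{equation}\label{eq:kernel}
\begin{aligned}
D_\mu(x)&:=\int g(x,y)\,\mu(dy), &\qquad q_\mu(x,y)&:=\frac{g(x,y)}{\sqrt{D_\mu(y)}},\\
s_\mu(x)&:=\int q_\mu(x,y)\,\mu(dy), & p_\mu(x,y)&:=\frac{q_\mu(x,y)}{s_\mu(x)}.
\end{aligned}
\end{equation}
The diffusion map is the Markov kernel $p_\mu(x,y)\mu(dy)$. Its invariant law is proportional to $s_\mu D_\mu^{-1/2}\mu$, and we write $c_\mu$ for the mean of $h$ under this law. The Poisson equation is replaced by the fixed point equation
\begin{equation}\label{eq:fixed}
\int p_\mu(x,y)\big(\phi(x)-\phi(y)\big)\,\mu(dy)=\epsilon\,(h(x)-c_\mu).
\end{equation}
With $r:=\phi+\epsilon h$, the gain is $1/2\epsilon$ times the covariance of $r(y)$ and $y$ under $p_\mu(x,y)\mu(dy)$. We write this covariance in terms of increments:
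\begin{equation}\label{eq:gain}
\begin{aligned}
2\epsilon K(x,\mu):={}&\int p_\mu(x,y)\big(r(y)-r(x)\big)(y-x)\,\mu(dy)\\
&-\int p_\mu(x,y)\big(r(y)-r(x)\big)\,\mu(dy)\int p_\mu(x,y)(y-x)\,\mu(dy).
\end{aligned}
\end{equation}
If $\mu$ is the empirical measure of $x^1,\dots,x^N$, then $T_{ij}:=p_\mu(x^i,x^j)/N$ is a Markov matrix with positive entries. Equation \eqref{eq:fixed} becomes
\begin{equation}\label{eq:fixedN}
\Phi-T\Phi=\epsilon\,(\mathbf h-c_\mu\one),\qquad \Phi_i=\phi(x^i),\quad \mathbf h_i=h(x^i).
\end{equation}
It determines $\Phi$ up to an additive constant, which does not affect the gain.

\subsection{Problem statement}

Let $(X_0^i,V^i)$, $1\le i\le N$, be i.i.d.\ pairs consisting of an initial condition and an independent Wiener process, all independent of $(S,W)$. We work with the usual augmentation of the filtration generated by these data. Write $\mu(h):=\int h\,d\mu$. The two systems compared in \cite{PS21} are
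\begin{align}
dX^i_t&=\mathcal M(X^i_t)\,dt+dV^i_t+K(X^i_t,\rho^N_t)\Big(dZ_t-\tfrac12\big(h(X^i_t)+\rho^N_t(h)\big)dt\Big),\label{eq:particle}\\
d\bar X^i_t&=\mathcal M(\bar X^i_t)\,dt+dV^i_t+K(\bar X^i_t,\bar\rho_t)\Big(dZ_t-\tfrac12\big(h(\bar X^i_t)+\bar\rho_t(h)\big)dt\Big),\qquad \bar X^i_0=X^i_0.\label{eq:meanfield}
\end{align}
Here $\rho^N_t$ is the empirical measure of the $X^i_t$, and $\bar\rho_t$ is the conditional law of $\bar X^i_t$ given $\mathcal Z_t$.

As in \cite{PS21}, the mean field process is taken as given. This means that \eqref{eq:fixed} with $\mu=\bar\rho_t$ has a $\mathcal Z_t$-measurable solution $\phi_t$, that \eqref{eq:meanfield} has continuous solutions with the corresponding gain, and that $\bar X^1_t,\dots,\bar X^N_t$ are conditionally i.i.d.\ given $\mathcal Z_t$. The function $\phi_t$ is continuous in $x$ by \eqref{eq:fixed} and dominated convergence.

\subsection{Statement of the main results}

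\begin{theorem}\label{thm:wellposed}
\textbf{Well-posedness of the particle system.} Let \eqref{eq:fixedN} be solved either exactly or by a fixed number of iterations started from zero. Then \eqref{eq:particle} has a unique strong solution on $[0,\infty)$.
\end{theorem}

The case of finitely many iterations is \cite[Theorem 1.1]{PS21}. From now on, except in the proof of this theorem, \eqref{eq:fixedN} is solved exactly. Fix a time horizon $t_*<\infty$ and constants $R,B>0$ and $0<\delta<1$.

\begin{aspt}\label{ass:tau}
The stopping time $\tau\le t_*$ is such that almost surely, for all $t<\tau$ and all $i,j$,
\begin{enumerate}
\item[(A1)] $|X^i_t-X^j_t|\le R$ and $|\bar X^i_t-\bar X^j_t|\le R$;
\item[(A2)] $D_{\bar\rho_t}(\bar X^i_t)\ge\delta$;
\item[(A3)] $|\phi_t(x)-\phi_t(y)|\le B(1+|x-y|)$ for all $x,y\in\R^d$.
\end{enumerate}
\end{aspt}

\begin{theorem}\label{thm:poc}
\textbf{Propagation of chaos.} Under Assumption \ref{ass:tau}, for every $N\ge1$,
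\begin{equation}\label{eq:poc}
\E\Big[\sup_{t\in[0,\tau]}\frac1N\sum_{i=1}^N|X^i_t-\bar X^i_t|^2\Big]\le\frac CN,
\end{equation}
where $C$ depends only on $\epsilon,L_M,L_h,\|h\|_\infty,t_*,R,\delta$ and $B$.
\end{theorem}

We next recover the main theorem of \cite{PS21}. The kernel $\tilde q_\epsilon$ used there equals $N^{-1/2}q_\mu$. The stopping time $\zeta^N_\delta$ of \cite[Section 4]{PS21} is therefore the minimum of $t_*$ and the first time at which one of
\begin{equation}\label{eq:zeta}
\min_i N^{-1/2}s_{\rho^N_t}(X^i_t),\qquad \min_i N^{-1/2}s_{\bar\rho^N_t}(\bar X^i_t),\qquad \min_i D_{\bar\rho_t}(\bar X^i_t)
\end{equation}
falls below $\delta$, where $\bar\rho^N_t$ is the empirical measure of the $\bar X^i_t$. Their condition that $N$ be large enough is $N>1/(4\delta^3)$. Their constant, given in \cite[Lemma 4.5 and Section 4.2]{PS21}, involves $\delta$, the time horizon and a bound on $\|\phi_t\|_\infty$, in addition to the model parameters.

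\begin{corollary}\label{cor:PS}
\textbf{Theorem 1.2 of \cite{PS21}.} If $N>1/(4\delta^3)$, then $\zeta^N_\delta$ satisfies (A1) and (A2), with $R$ depending only on $\epsilon$ and $\delta$. Hence \eqref{eq:poc} holds for $\tau=\zeta^N_\delta$, with $C$ depending only on $\epsilon,L_M,L_h,\|h\|_\infty,t_*,\delta$ and a bound on $\|\phi_t\|_\infty$ for $t<\zeta^N_\delta$.
\end{corollary}

Theorem \ref{thm:poc} asks less of the mean field process than \cite{PS21}. Condition (A3) allows unbounded $\phi_t$, such as the Lipschitz solutions found under log-concavity in \cite[Section 2]{PS21}. The moment condition \cite[Assumption 4.3]{PS21} is not needed, and $C$ has no explicit dependence on $d$.

One assertion in \cite[Theorem 1.2]{PS21} needs correcting, namely that $\zeta^N_\delta>0$. Because of the factor $N^{-1/2}$ in \eqref{eq:zeta}, we have $\zeta^N_\delta=0$ whenever $N>\delta^{-2}$; see Section \ref{sec:cor}. For such $N$ the bound up to $\zeta^N_\delta$ holds trivially, with any constant and no condition on $\phi_t$. This is why we work with (A1) and (A2), which do not have this defect. For example, suppose the initial law is supported in a set of diameter $R_0<R$, that $\delta<e^{-R_0^2/4\epsilon}$, and that $t\mapsto\bar\rho_t$ is weakly continuous. Then (A1) and (A2) hold strictly at time zero, so the first time either fails is almost surely positive for every $N$. Like the original, Theorem \ref{thm:poc} is a local result. The time $\tau$ may shrink as $N$ grows, and we make no claim about convergence on a fixed time interval.

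The proof in \cite{PS21} passes through a third gain, computed from $\bar\rho^N_t$. It compares the Neumann series of two Markov matrices term by term, and then compares the third gain with the mean field gain. This takes five lemmas, each proved in an appendix. We need neither the third gain nor the series. The values $\phi_t(\bar X^i_t)$ solve the particle equation \eqref{eq:fixedN} up to a small residual, so a stability estimate for the single matrix $T$ suffices. Every other step in \eqref{eq:kernel}--\eqref{eq:gain} is a product, a Lipschitz function or an average, and one lemma handles all the averages.

The tools are classical. The coupling is Sznitman's \cite{Szn91}. Stopping and a contraction property of $T$ are already used in \cite{PS21}, and the contraction argument goes back to Doeblin and Dobrushin \cite{Dob56}. Substituting the limit solution into the discrete equation is the usual consistency and stability method of numerical analysis; see \cite{GM20} for its use with graph Laplacians. Lemma \ref{lem:decay} rests on an elementary Gaussian Harnack inequality in the spirit of \cite{Wan97}. Section \ref{sec:wellposed} uses the standard cut bound for currents in an electrical network \cite{LP16}.

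Section \ref{sec:kernel} contains two deterministic estimates. Section \ref{sec:wellposed} proves Theorem \ref{thm:wellposed}, and Section \ref{sec:poc} proves Theorem \ref{thm:poc} and Corollary \ref{cor:PS}.

\section{Analytic properties of the transition kernel}\label{sec:kernel}

The first lemma shows that a lower bound on $D_\mu$ at one point $x$ controls $p_\mu(x,\cdot)$ on all of $\R^d$, whatever the tails of $\mu$.

\begin{lemma}\label{lem:decay}
\textbf{Gaussian decay.} If $D_\mu(x)\ge\delta$, then for all $y\in\R^d$,
\[
q_\mu(x,y)\le\delta^{-3/2}g(x,y)^{1/4},\qquad \delta\le s_\mu(x)\le\delta^{-3/2},\qquad p_\mu(x,y)\le\delta^{-5/2}g(x,y)^{1/4}.
\]
\end{lemma}

\begin{proof}
From $|y-z|^2\le\frac32|x-y|^2+3|x-z|^2$ we get $g(y,z)\ge g(x,y)^{3/2}g(x,z)^3$. Integrating against $\mu(dz)$ and using Jensen's inequality gives $D_\mu(y)\ge g(x,y)^{3/2}\delta^3$. This yields the upper bounds on $q_\mu$ and $s_\mu$. Since $D_\mu\le1$, we have $q_\mu\ge g$, and so $s_\mu(x)\ge D_\mu(x)\ge\delta$. The bound on $p_\mu$ follows.
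\end{proof}

For an array $a=(a_{ij})_{i,j\le N}$ of scalars or vectors, put $\|a\|_N^2:=N^{-2}\sum_{i,j}|a_{ij}|^2$. A family $(f_i)$ is regarded as an array that does not depend on one of the two indices, so $\|f\|_N^2=N^{-1}\sum_i|f_i|^2$. For $u\in\R^N$ write $\osc u:=\max_iu_i-\min_iu_i$.

\begin{lemma}\label{lem:stab}
\textbf{Stability of the fixed point equation.} Let $T$ be a Markov matrix with $\kappa\le NT_{ij}\le1/\kappa$ for some $\kappa>0$. If $u-Tu=f+c\one$ with $c\in\R$, then
\[
\osc u\le\kappa^{-1}\osc f\qquad\text{and}\qquad |u_j-u_i|\le|f_i|+|f_j|+2\kappa^{-2}\|f\|_N .
\]
\end{lemma}

\begin{proof}
Subtracting $\kappa/N$ from every entry of $T$ changes $Tu$ by a multiple of $\one$, and leaves a nonnegative matrix with row sums $1-\kappa$. Hence $\osc u\le\osc Tu+\osc f\le(1-\kappa)\osc u+\osc f$, which is the first bound. The vector $Tu$ solves the same equation with $Tf$ in place of $f$, and $|(Tf)_i|\le\kappa^{-1}\|f\|_N$. The first bound therefore gives $\osc Tu\le2\kappa^{-2}\|f\|_N$. Now use $u=Tu+f+c\one$.
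\end{proof}

\section{Well-posedness for the $N$ particle process}\label{sec:wellposed}

\begin{proof}[Proof of Theorem \ref{thm:wellposed}]
Since $h$ is bounded and Lipschitz, standard It\^o theory applies once the gains are locally Lipschitz and of linear growth in $(x^1,\dots,x^N)$. The matrix $T$ and its invariant law $\pi$ are smooth functions of these points. The exact solution can be taken as $\epsilon(I-T+\one\pi^\top)^{-1}(\mathbf h-c_\mu\one)$, and the $L$th iterate is $\epsilon\sum_{n<L}T^n(\mathbf h-c_\mu\one)$. Both are locally Lipschitz, hence so are the gains. With $r_i=\Phi_i+\epsilon\mathbf h_i$, formula \eqref{eq:gain} reads
\[
2\epsilon K(x^i,\mu)=\sum_jT_{ij}(r_j-r_i)\Big(x^j-\sum_kT_{ik}x^k\Big).
\]
Linear growth thus follows if $T_{ij}|\Phi_j-\Phi_i|$ is bounded. For the $L$th iterate this is clear, because $|\Phi_i|\le2L\epsilon\|h\|_\infty$.

For the exact solution, set $w_{ij}:=g(x^i,x^j)/\sqrt{D_\mu(x^i)D_\mu(x^j)}$ and $w_i:=\sum_jw_{ij}$, so that $T_{ij}=w_{ij}/w_i$. Since $1/N\le D_\mu(x^i)\le1$, we have $1\le w_i\le N^2$. Equation \eqref{eq:fixedN} says that
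\[
\sum_jw_{ij}(\Phi_i-\Phi_j)=\epsilon w_i(\mathbf h_i-c_\mu).
\]
Suppose $\Phi_k>\Phi_l$, and sum this identity over $i\in J:=\{i:\Phi_i\ge\Phi_k\}$. The terms with $j\in J$ cancel by symmetry of $w$, and the remaining terms are positive. Keeping only the term $(k,l)$ gives $w_{kl}(\Phi_k-\Phi_l)\le2\epsilon\|h\|_\infty N^3$. As $T_{kl}$ and $T_{lk}$ are at most $w_{kl}$, the proof is complete.
\end{proof}

\section{Propagation of chaos}\label{sec:poc}

Let $\tau$ satisfy Assumption \ref{ass:tau}. Constants $C$ depend only on the parameters listed in Theorem \ref{thm:poc}, and in particular not on $N$, $t$ or $\tau$.

\subsection{Intermediate results}

Fix $t$ and omit it from the notation. A random array is called \emph{bounded} if its entries have modulus at most $C$ on $\{t<\tau\}$. For two random arrays we write $a\approx\bar a$ if
\begin{equation}\label{eq:approx}
\E\big[1_{\{t<\tau\}}\|a-\bar a\|_N^2\big]\le C\Big(\E\big[1_{\{t<\tau\}}\|X-\bar X\|_N^2\big]+\frac1N\Big).
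\end{equation}
Thus $X^i\approx\bar X^i$. The relation is transitive, and it is preserved by sums and by $C$-Lipschitz functions applied entrywise. It is also preserved by products of bounded arrays, because $ab-\bar a\bar b=(a-\bar a)b+\bar a(b-\bar b)$. We use these rules a fixed number of times.

It remains to treat averages. Let $A:=\{x:D_{\bar\rho}(x)\ge\delta\}$ if the inequality in (A3) holds at time $t$, and $A:=\emptyset$ otherwise. This set is determined by $\mathcal Z_t$, and on $\{t<\tau\}$ it contains every $\bar X^i$.

\begin{lemma}\label{lem:avg}
\textbf{Averaging.} Let $F(x,y)$ be a $\mathcal Z_t$-measurable random function with $|F|\le C$ on $A\times\R^d$. Then
\[
a_{ij}\approx F(\bar X^i,\bar X^j)\qquad\text{implies}\qquad\frac1N\sum_ja_{ij}\approx\int F(\bar X^i,y)\,\bar\rho(dy).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $N^{-1}\sum_ja_{ij}\approx N^{-1}\sum_jF(\bar X^i,\bar X^j)$. Fix $i$. On $\{\bar X^i\in A\}$ put
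\[
\xi_j:=F(\bar X^i,\bar X^j)-\int F(\bar X^i,y)\,\bar\rho(dy),
\]
and put $\xi_j:=0$ elsewhere. Then $|\xi_j|\le2C$ for all $j$. Given $\mathcal Z_t$ and $\bar X^i$, the variable $\xi_i$ is constant and the other $\xi_j$ are independent and centred. All cross terms therefore vanish, and $\E|N^{-1}\sum_j\xi_j|^2\le4C^2/N$. Since $\{t<\tau\}\subset\{\bar X^i\in A\}$, averaging over $i$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:gain}
\textbf{Comparison of the gains.} The gains $K_i:=K(X^i,\rho^N)$ and $\bar K_i:=K(\bar X^i,\bar\rho)$ are bounded, and $K_i\approx\bar K_i$.
\end{lemma}

\begin{proof}
Write $g_{ij},D_i,q_{ij},s_i,p_{ij},\Phi_i,r_i$ for the quantities in \eqref{eq:kernel}--\eqref{eq:gain} computed from $\rho^N$ and evaluated at $X^i,X^j$. A bar denotes the same quantity computed from $\bar\rho$ and evaluated at $\bar X^i,\bar X^j$. For instance, $\bar p_{ij}=p_{\bar\rho}(\bar X^i,\bar X^j)$ and $\bar\Phi_i=\phi_t(\bar X^i)$.

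\emph{Step 1: bounds.} Put $\gamma:=e^{-R^2/4\epsilon}$ and $\kappa:=\gamma^{3/2}$. On $\{t<\tau\}$, condition (A1) gives successively
\[
\gamma\le g_{ij},D_i\le1,\qquad\gamma\le q_{ij},s_i\le\gamma^{-1/2},\qquad\kappa\le p_{ij}\le1/\kappa .
\]
So Lemma \ref{lem:stab} applies to $T_{ij}=p_{ij}/N$, and it shows that $\osc\Phi\le2\epsilon\|h\|_\infty/\kappa$. By (A2) and Lemma \ref{lem:decay}, the arrays $\bar D_i,\bar q_{ij},\bar s_i,\bar p_{ij}$ are bounded and $\bar D_i,\bar s_i\ge\delta$. By (A1) and (A3), $\bar\Phi_j-\bar\Phi_i$ is bounded. Hence $r_j-r_i$ and $\bar r_j-\bar r_i$ are bounded too.

Lemma \ref{lem:avg} applies to $F=g$ and, by Lemma \ref{lem:decay}, to $F=q_{\bar\rho}$. It also applies to $p_{\bar\rho}(x,y)$ multiplied by one or two of the increments $y-x$, $\phi_t(y)-\phi_t(x)$ and $r(y)-r(x)$, where $r=\phi_t+\epsilon h$. Indeed, for $x\in A$ each such product has modulus at most $Cg(x,y)^{1/4}(1+|x-y|)^2\le C$.

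\emph{Step 2: the kernel.} We follow the definitions \eqref{eq:kernel} in order. Since $g$ is Lipschitz, $g_{ij}\approx\bar g_{ij}$, and averaging gives $D_i\approx\bar D_i$. The maps $v\mapsto v^{-1/2}$ and $v\mapsto v^{-1}$ are Lipschitz on $[\gamma\wedge\delta,\infty)$. Therefore $q_{ij}\approx\bar q_{ij}$, then $s_i\approx\bar s_i$ by averaging, and finally $p_{ij}\approx\bar p_{ij}$.

\emph{Step 3: the fixed point equation.} Substitute $\bar\Phi$ into the left side of the particle equation \eqref{eq:fixedN}. By Step 2, averaging and \eqref{eq:fixed},
\begin{align*}
(\bar\Phi-T\bar\Phi)_i=\frac1N\sum_jp_{ij}(\bar\Phi_i-\bar\Phi_j)
&\approx\int p_{\bar\rho}(\bar X^i,y)\big(\phi_t(\bar X^i)-\phi_t(y)\big)\,\bar\rho(dy)\\
&=\epsilon\big(h(\bar X^i)-c_{\bar\rho}\big)\approx\epsilon\big(h(X^i)-c_{\bar\rho}\big).
\end{align*}
The residual $f_i:=\epsilon(h(X^i)-c_{\bar\rho})-(\bar\Phi-T\bar\Phi)_i$ thus satisfies $f_i\approx0$. The error $u:=\Phi-\bar\Phi$ solves
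\[
u-Tu=f+\epsilon\,(c_{\bar\rho}-c_{\rho^N})\one .
\]
The second bound of Lemma \ref{lem:stab} gives $u_j-u_i\approx0$. Since $h$ is Lipschitz, $r_j-r_i\approx\bar r_j-\bar r_i$.

\emph{Step 4: the gain.} For $K_i$, the three integrals in \eqref{eq:gain} are the averages over $j$ of
\[
p_{ij}(r_j-r_i)(X^j-X^i),\qquad p_{ij}(r_j-r_i),\qquad p_{ij}(X^j-X^i).
\]
Each factor is bounded and is $\approx$ its barred counterpart, which is also bounded. By Lemma \ref{lem:avg}, each average is $\approx$ the corresponding integral for $\bar K_i$. These averages and integrals are bounded by Step 1, so one more use of the product rule finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poc}}

Insert $dZ_t=h(S_t)\,dt+dW_t$ into \eqref{eq:particle} and \eqref{eq:meanfield}. The difference $\Delta^i:=X^i-\bar X^i$ starts at zero and satisfies $d\Delta^i_t=\alpha^i_t\,dt+\beta^i_t\,dW_t$, where
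\begin{gather*}
\alpha^i=\mathcal M(X^i)-\mathcal M(\bar X^i)+K_ib_i-\bar K_i\bar b_i,\qquad\beta^i=K_i-\bar K_i,\\
b_i=h(S)-\tfrac12\big(h(X^i)+\rho^N(h)\big),\qquad\bar b_i=h(S)-\tfrac12\big(h(\bar X^i)+\bar\rho(h)\big).
\end{gather*}
The arrays $b_i$ and $\bar b_i$ are bounded, and $b_i\approx\bar b_i$ by Lemma \ref{lem:avg} with $F(x,y)=h(y)$. Lemma \ref{lem:gain} then gives $\alpha^i\approx0$ and $\beta^i\approx0$ at every time.

Let $e(t):=\E\sup_{s\le t\wedge\tau}\|\Delta_s\|_N^2$. We may assume that $e$ is bounded. Otherwise, stop also when $\|\Delta\|_N$ reaches $n$, which preserves Assumption \ref{ass:tau}, and let $n\to\infty$ at the end by monotone convergence. The Cauchy--Schwarz inequality, Doob's inequality and \eqref{eq:approx} give, for $t\le t_*$,
\[
e(t)\le\int_0^t\E\Big[1_{\{s<\tau\}}\big(2t_*\|\alpha_s\|_N^2+8\|\beta_s\|_N^2\big)\Big]ds\le C\int_0^t\Big(e(s)+\frac1N\Big)ds .
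\]
By Gronwall's lemma, $e(t_*)\le(\exp(Ct_*)-1)/N$. \qed

\subsection{Proof of Corollary \ref{cor:PS}}\label{sec:cor}

Condition (A2) is part of the definition of $\zeta^N_\delta$, and a bound on $\|\phi_t\|_\infty$ gives (A3). We check (A1), which is trivial for $N=1$.

For $t<\zeta^N_\delta$, each of the two ensembles is a configuration $x^1,\dots,x^N$ whose empirical measure $\mu$ satisfies $s_\mu(x^i)\ge\delta\sqrt N$ for all $i$. Choose $k$ minimising $D_\mu(x^k)$. Then \eqref{eq:kernel} gives $s_\mu(x^k)\le\sqrt{D_\mu(x^k)}$, and so
\begin{equation}\label{eq:degree}
\delta^2N\le D_\mu(x^i)\le1\qquad\text{for all }i.
\end{equation}
Any point $z$ lies at distance at least $|x^i-x^j|/2$ from one of $x^i$ and $x^j$. Hence $g(x^i,z)+g(x^j,z)\le1+g(x^i,x^j)^{1/4}$. Integrating against $\mu(dz)$ and using \eqref{eq:degree}, we obtain
\[
\exp\big(-|x^i-x^j|^2/16\epsilon\big)\ge2\delta^2N-1 .
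\]
Let $N_0$ be the least integer with $N_0\ge2$ and $N_0>1/(4\delta^3)$. Then $(\delta^2N_0)^3=(\delta^3N_0)^2N_0>1/8$, so $\theta:=2\delta^2N_0-1$ is positive. For all $N\ge N_0$, condition (A1) therefore holds with $R^2=16\epsilon\log(1+1/\theta)$, and Theorem \ref{thm:poc} applies. \qed

\medskip
No configuration satisfies \eqref{eq:degree} when $N>\delta^{-2}$, which proves the earlier claim that $\zeta^N_\delta=0$ in that case. If the factors $N^{-1/2}$ are removed from \eqref{eq:zeta}, the same proof works with $\delta^2$ in place of $\delta^2N$. Theorem \ref{thm:poc} then covers the rescaled stopping time for every $N$, provided $\delta^2>1/2$.

\end{document}
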